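\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathsf L}
\newcommand{\bu}{\mathbf u}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\proof}{\noindent\textbf{Proof. }}
\newcommand{\qed}{\hfill$\diamond$\bigskip}
\newcommand{\Part}[1]{\medskip\noindent\textit{Part #1.}}

\title{\textbf{A Converse Intrinsic Separation Principle\\ for Nonlinear Systems with Nondegenerate Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
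\maketitle

\begin{abstract}
The inputs of a linear system move its information state but cannot change its shape. This paper determines which nonlinear systems have a property of this kind. We consider partially observed discrete-time systems on a general non-atomic state space. They are assumed to have transition densities and bounded likelihood functions and to satisfy a completeness condition, which holds, for instance, for diffeomorphic dynamics with Gaussian process noise and continuous outputs with Gaussian or uniform errors. We prove that such a system is neutral, meaning that it has no dual effect in an entropy sense for any finitely supported prior, if and only if it is group-affine: the inputs act through a group of transformations, the noisy dynamics induce an endomorphism of this group, and the group preserves the sensor up to statistical equivalence. The group is constructed from the entropies alone. For systems with a regular smooth transition kernel on an $n$-manifold and a connected input set, a dual effect appears within $n(n+1)/2+2$ steps or never, and accessible neutral systems exist only on homogeneous spaces. If such a system is also observable from one scalar output with additive noise, then it is linear in suitable global coordinates.
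\end{abstract}

\section{Introduction}
A controller that sees only noisy outputs can influence both where the state goes and how well the state is known. Feldbaum~\cite{Feldbaum} called a system \emph{neutral} if the second influence, the dual effect, is absent. For a neutral system, estimation can be analyzed once, before any controller is chosen. Linear systems are neutral, and Houska~\cite{Houska} has given this fact a geometric form, the \emph{intrinsic separation principle}: modulo translations, the information sets of a linear system do not depend on the control law. He uses it to split constrained dual control into a learning problem and a robust control problem.

\bigskip\noindent
Translation is only one of many conceivable equivalence relations. This raises two questions.
\begin{enumerate}
\item[i.] Which nonlinear systems obey an intrinsic separation principle for \emph{some} meaningful equivalence relation between information states?
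\item[ii.] Is such a principle stronger than neutrality? A single information measure, such as the entropy, might be independent of the control by coincidence, without any symmetry behind it.
\end{enumerate}
We answer both questions for probabilistic information states, the setting suggested in~\cite[Remark~1]{Houska}, under a nondegeneracy assumption on the noise. If the expected posterior entropy is independent of the input for all priors, then the system is affine over a group, and the full principle holds modulo this group.

\subsection{Literature Review}
The relations between neutrality, separation, and certainty equivalence were examined by Patchell and Jacobs~\cite{Patchell} and by Bar-Shalom and Tse~\cite{BarShalom}. Derpich and Y\"uksel~\cite{Derpich} later showed that certainty equivalence does not imply the absence of a dual effect. Barty et al.~\cite{Barty} assume that open-loop inputs do not affect the information and characterize the feedback laws that preserve this property. Recent articles study the dual effect in particular model classes~\cite{Corva,Sattar,Wang}. These works do not describe the class of neutral systems.

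Symmetry is a well-known source of separation results; see Bonnabel et al.~\cite{Bonnabel}. The closest converse that we know of is due to Barrau and Bonnabel~\cite{Barrau}. On a \emph{given} Lie group, they characterize the deterministic dynamics whose invariant estimation error is independent of the state trajectory. We borrow their term ``group-affine'', although our condition also restricts the noise and the sensor. Jouan~\cite{Jouan} characterizes linear systems on homogeneous spaces by a condition on Lie brackets. In the present paper, the hypothesis concerns information only and involves no algebraic structure.

Our tools come from the theory of statistical experiments~\cite{Blackwell,Torgersen}. In particular, the cancellation argument below adapts the classical fact that the Hellinger transform turns products of experiments into products of functions. We also use the theorems of Lamperti~\cite{Lamperti} and of Myers and Steenrod~\cite{Myers} on isometries.

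\subsection{Contribution}
All results are stated under Assumption~\ref{ass::1}, which requires bounded likelihood functions and a completeness property of the transition densities.

\bigskip\noindent
\textbf{Classification of Neutral Systems.} Theorem~\ref{thm::main} states that a system is neutral if and only if it is group-affine. The state space needs no topology, and the noise need not be additive or Gaussian. The hypothesis involves only one number for each prior and each open-loop input sequence. This number averages over all earlier measurements and disturbances, and the main work is to undo the averaging.

\bigskip\noindent
\textbf{From One Information Measure to All.} Theorem~\ref{thm::sep} extends the intrinsic separation principle to group-affine systems. Hence, if open-loop inputs cannot change the expected entropy for any prior, no feedback law can change the distribution of any information measure that is invariant under the group.

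\bigskip\noindent
\textbf{Rigidity.} For smooth systems with connected input set (Assumption~\ref{ass::2}), the group can be taken to be a Lie group, and neutrality is decided on a horizon that depends on the dimension only. The topology of the state space can then force a dual effect. Moreover, an accessible neutral system is linear in two cases: if it is observable from a scalar output with additive noise, or if its dynamics are diffeomorphic with additive noise that has finitely many affine symmetries. In the first case, the linear coordinates and the additivity of the process noise are part of the conclusion.

\subsection{Overview}
\begin{itemize}
\item Section~\ref{sec::systems} defines neutral and group-affine systems.
\item Section~\ref{sec::experiments} collects four lemmas on statistical experiments.
\item Section~\ref{sec::converse} proves the classification and the separation principle.
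\item Section~\ref{sec::rigidity} treats smooth systems and discusses the assumptions.
\item Section~\ref{sec::conclusions} concludes the paper.
\end{itemize}

\subsection{Notation}
The state space $\X$ is a standard Borel space with a nonzero, $\sigma$-finite, non-atomic measure~$m$. The total variation norm of a finite signed measure is $\|\sigma\|$. We identify $L^1=L^1(m)$ with the signed measures that have an $m$-density, and $L^1(O)$ consists of those concentrated on $O$. The finitely supported signed measures on $Z\subseteq\X$ form the space $\M(Z)$. A Markov kernel $E$ acts on measures by $E\sigma=\int E(a,\cdot)\,\sigma(\mathrm da)$.

The group of Borel bijections $g$ of $\X$ such that $g$ and $g^{-1}$ preserve null sets is denoted by $\Aut$; maps that agree almost everywhere are identified. The image of $\sigma$ under $g$ is $g\sigma$. Lamperti's theorem~\cite{Lamperti}, together with the realization of measure algebra automorphisms by point maps, gives the following fact.
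\begin{itemize}
\item[(L)] Every surjective linear isometry of $L^1$ that preserves the total mass $\rho(\X)$ has the form $\rho\mapsto g\rho$ for a unique $g\in\Aut$.
\end{itemize}

\section{Neutral and Group-Affine Systems}
\label{sec::systems}

\subsection{Partially Observed Systems}
We consider systems of the form
\begin{align}
\label{eq::sys}
x_0\sim\mu,\qquad x_{k+1}\sim P_{u_k}(x_k,\cdot),\qquad y_{k+1}\sim S(x_{k+1},\cdot).
\end{align}
The inputs lie in a measurable space $\U$, in which we fix a reference input $0$, and $P\defeq P_0$. The kernels have jointly measurable densities,
\[
P_u(a,\mathrm dx)=p_u(a,x)\,m(\mathrm dx),\qquad S(x,\mathrm dy)=\ell_y(x)\,\lambda(\mathrm dy),
\]
where $\lambda$ is a $\sigma$-finite measure on a standard Borel space. The information state $\pi_k$ is the conditional law of $x_k$ given $y_1,\dots,y_k$.

A set $O\subseteq\X$ is called \emph{confusable} if every finite $Z\subseteq O$ satisfies
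\[
\lambda\{\,y\mid \ell_y(a)>0\ \text{ for all } a\in Z\,\}>0 .
\]
Thus, the points of $Z$ can produce a common measurement. Confusable sets play the role of the sensor ensemble $\mathfrak V$ in~\cite{Houska}.

\begin{assumption}
\label{ass::1}
The following conditions hold.
\begin{itemize}
\item[(A1)] The function $\ell_y$ is bounded for every $y$.
\item[(A2)] The space $P_uL^1$ is dense in $L^1$ for every $u\in\U$.
\item[(A3)] There are confusable Borel sets $O_1,O_2,\dots$ that cover $\X$ such that $PL^1(O_i\cap O_{i+1})$ is dense in $L^1$ for every $i$.
\end{itemize}
\end{assumption}

\noindent
This assumption is in force from now on. By the Hahn--Banach theorem, $PL^1(O)$ is dense if and only if $\varphi=0$ is the only element of $L^\infty(m)$ with $\int\varphi(x)P(a,\mathrm dx)=0$ for almost all $a\in O$. This property is known as bounded completeness. Informally, the noise may blur the state but must not erase any feature of it. If $\X$ itself is confusable, (A3) follows from (A2) with $O_i=\X$.

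\begin{example}
\label{ex::ass}
Let $x_{k+1}=f(x_k,u_k)+w_k$ on $\R^n$, where each $f(\cdot,u)$ is a diffeomorphism. Assumption~\ref{ass::1} holds in both of the following cases.
\begin{enumerate}
\item The noise $w$ is a nondegenerate Gaussian, and $y=h(x)+v$, where $h$ is continuous and $v$ has a bounded density that is positive on some open ball. For instance, $v$ may be uniform on a polytope with interior. Here, $P_uL^1(O)$ is dense for every nonempty open $O$, because Gaussian smoothing is injective and produces analytic functions. Every point has a confusable open neighborhood. As $\R^n$ is connected, a countable cover by such sets can be listed, with repetitions, so that consecutive sets overlap.
\item The noise $w$ has a density whose Fourier transform has no real zero, and the sensor satisfies (A1) and either has positive likelihoods or returns ``no data'' with positive probability. Here, (A2) is Wiener's Tauberian theorem, and $\X$ is confusable. Bounded process noise is possible. If $b$ is a smooth bump function, the Laplace transform of $b^2$ has countably many zeros, so the density proportional to $b(x)^2e^{cx}$ qualifies for all but countably many $c$. Products of such densities are supported on boxes.
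\end{enumerate}
\end{example}

\subsection{Neutrality}
For a finitely supported prior $\mu$ and an open-loop input sequence $\bu=(u_0,\dots,u_{k-1})$, consider the conditional mutual information
\[
R_k(\mu,\bu)\ \defeq\ I(x_0;x_k\mid y_1,\dots,y_k).
\]
It is the part of the posterior entropy of $x_k$ that is due to the uncertainty about $x_0$. It is always finite and does not depend on coordinates.

\begin{definition}
System~\eqref{eq::sys} is neutral up to horizon $N$ if $R_k(\mu,\bu)$ is independent of $\bu$ for all $1\le k\le N$ and all finitely supported priors $\mu$. It is neutral if this holds for all $N$.
\end{definition}

\noindent
This requirement is implied by the more familiar one in terms of entropy. Let $m'$ be any $\sigma$-finite measure equivalent to $m$, and let
\[
H_k(\mu,\bu)\ \defeq\ -\E\,\log\frac{\mathrm d\pi_k}{\mathrm dm'}(x_k)
\]
denote the expected entropy of the information state.

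\begin{proposition}
\label{prop::entropy}
If $H_k(\mu,\bu)$ is finite and independent of $\bu$ for all $1\le k\le N$ and all finitely supported priors, then~\eqref{eq::sys} is neutral up to horizon $N$.
\end{proposition}

\proof Conditioning on $x_0$ gives $R_k(\mu,\bu)=H_k(\mu,\bu)-\sum_a\mu(\{a\})H_k(\delta_a,\bu)$.\qed

\subsection{Group-Affine Systems}
\begin{definition}
System~\eqref{eq::sys} is group-affine if there are a subgroup $G\subseteq\Aut$, a homomorphism $\alpha:G\to G$, and elements $g_u\in G$ such that
\begin{align}
P_u\delta_a&=g_uP\delta_a &&\text{for all } u\in\U,\ a\in\X, \tag{G1}\\
Pg\rho&=\alpha(g)P\rho &&\text{for all } g\in G,\ \rho\in L^1, \tag{G2}\\
\|Sg\rho\|&=\|S\rho\| &&\text{for all } g\in G,\ \rho\in L^1. \tag{G3}
\end{align}
\end{definition}

\noindent
Condition (G3) says that measuring $gx$ and measuring $x$ are equivalent experiments about $x$ in Blackwell's sense; see Lemma~\ref{lem::posterior}. It holds if, for each $g$, a Borel bijection of the output space maps $S\delta_a$ to $S\delta_{ga}$ for all $a$.

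The linear system $x_{k+1}=Ax_k+Bu_k+w_k$, $y_k=Cx_k+v_k$ is group-affine: $G$ consists of the translations, $\alpha=A$, and $g_u$ is the translation by $Bu$. More generally, (G1) and (G2) hold for $x_{k+1}=g_{u_k}\alpha(x_k)w_k$ on a Lie group that acts on itself from the left.

\section{Statistical Experiments}
\label{sec::experiments}

\subsection{Learning Operators}
An \emph{experiment} is a Markov kernel $E$ from $\X$ to a standard Borel space with a jointly measurable density $e_y(a)$ relative to a $\sigma$-finite measure, which we write as $\mathrm dy$. The mutual information between $a\sim\mu$ and the outcome of $E$ is $I(\mu;E)$. A \emph{functional} is a Borel function $\Phi$ of signed measures that is positively homogeneous of degree one and bounded on the unit ball. The learning operator of $E$ is
\[
(\LL_E\Phi)(\sigma)\ \defeq\ \int\Phi(e_y\sigma)\,\mathrm dy .
\]
If $\sigma$ is a prior, this is the expected value of $\Phi$ at the posterior.

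The experiment $E\oplus E'$ tosses a fair coin, performs $E$ or $E'$ accordingly, and reports the coin and the outcome. Its mutual informations, its norms $\|(E\oplus E')\sigma\|$, and the laws of its posteriors are the averages of those of $E$ and $E'$. The first two lemmas are versions of standard facts~\cite{Torgersen}.

\begin{lemma}
\label{lem::points}
Let $\Phi(\sigma)=\sum_{j=1}^r c_j\|E_j\sigma\|$ for experiments $E_j$ and numbers $c_j$. If $\Phi$ vanishes on $L^1$, then it vanishes on $\M(\X')$ for a Borel set $\X'$ of full measure.
\end{lemma}

\proof The map $\Gamma(a)=(E_1\delta_a,\dots,E_r\delta_a)$ is bounded and measurable with values in a separable Banach space, and $\Phi(\sigma)$ is a continuous function of $\int\Gamma\,\mathrm d\sigma$. By separability, almost every $a$ has the property that $\{x\mid\|\Gamma(x)-\Gamma(a)\|<\varepsilon\}$ has positive measure for all $\varepsilon>0$. Replace each point mass $\delta_a$ by a probability density on this set and let $\varepsilon\to0$.\qed

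\begin{lemma}
\label{lem::posterior}
Let $\mu$ be a prior such that $\|E\sigma\|=\|E'\sigma\|$ for all $\sigma\ll\mu$. Then the posterior of $\mu$ has the same law under $E$ and $E'$. In particular, every $g\in\Aut$ with $\|Sg\rho\|=\|S\rho\|$ on $L^1$ satisfies
\begin{align}
\label{eq::commute}
(\LL_S\Phi)\circ g=\LL_S(\Phi\circ g)\quad\text{on } L^1
\end{align}
for every functional $\Phi$.
\end{lemma}

\proof The posterior $\pi$ is a random element of the separable space $L^1(\mu)$. For bounded $\varphi$ and $c\in\R$, Bayes' formula gives
\[
\E\,\Big|\int\varphi\,\mathrm d\pi-c\,\Big|=\|E((\varphi-c)\mu)\| .
\]
As a function of $c$, the left side determines the law of $\int\varphi\,\mathrm d\pi$. These laws determine the law of $\pi$, which proves the first claim.

Next, write $\rho=\varphi\mu$ with a probability density $\mu$ and a bounded $\varphi$. Since $(\LL_E\Phi)(\rho)=\E\,\Phi(\varphi\pi)$, the first claim gives $\LL_{Sg}=\LL_S$ on $L^1$. Finally, $\ell_y\cdot g\rho=g((\ell_y\circ g)\rho)$ implies $(\LL_S\Phi)\circ g=\LL_{Sg}(\Phi\circ g)$.\qed

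\subsection{Detection and Cancellation}
Let $Z=\{a_1,\dots,a_r\}$ be finite, and identify the nonnegative measures on $Z$ with vectors $p\in\R_+^r$. A function $\Phi:\R_+^r\to\R$ is called \emph{regular} if it is positively homogeneous of degree one and H\"older continuous on $[0,1]^r$ with every exponent $\theta<1$.

\begin{lemma}
\label{lem::fourier}
The following statements hold.
\begin{enumerate}
\item If $I(\mu;E)=I(\mu;E')$ for all priors $\mu$ on $Z$, then $\|E\sigma\|=\|E'\sigma\|$ on $\M(Z)$.
\item If $Z$ is confusable, $\Phi$ is regular, and $\LL_S\Phi=0$, then $\Phi=0$.
\end{enumerate}
\end{lemma}

\proof We first turn learning operators into convolutions and then derive the two claims.

\Part{I} Let $\Phi$ be regular. For $K\subseteq\{1,\dots,r\}$, let $p_K$ be obtained from $p$ by setting the coordinates outside $K$ to zero. For nonempty $J\subseteq\{1,\dots,r\}$, define
\[
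\Phi_J(p)\ \defeq\ \sum_{K\subseteq J}(-1)^{|J\setminus K|}\,\Phi(p_K).
\]
Inclusion--exclusion gives $\Phi=\sum_J\Phi_J$. The function $\Phi_J$ is homogeneous, depends only on the coordinates in $J$, and vanishes if one of them does. The same is true of $(\LL_E\Phi)_J=\LL_E\Phi_J$. If $|J|=1$, then $\LL_E\Phi_J=\Phi_J$.

Let $j=|J|\ge2$. By homogeneity, $\Phi_J$ is determined by the function $\phi_J(s)=\Phi_J(e^s)$ on the hyperplane $\Sigma_J=\{s\in\R^J\mid\sum_i s_i=0\}$, where the exponential is taken componentwise. Let $i$ be an index with minimal $s_i$. Pairing the sets $K$ and $K\cup\{i\}$ yields
\[
|\phi_J(s)|\ \le\ C_\theta\exp\big(\theta\min s+(1-\theta)\max s\big).
\]
On $\Sigma_J$, we have $\|s\|_\infty\le(j-1)|\min s|$. Choosing $\theta>1-1/j$ shows that $\phi_J$ decays exponentially. Its Fourier transform $\hat\phi_J$ is therefore real analytic.

Put $\bar e_y=\prod_{i\in J}e_y(a_i)^{1/j}$. Let $\kappa_J^E$ be the image of the measure $\bar e_y\,\mathrm dy$ under the map $y\mapsto(\log(e_y(a_i)/\bar e_y))_{i\in J}\in\Sigma_J$, defined where $\bar e_y>0$. This measure is finite by H\"older's inequality. Outcomes with $\bar e_y=0$ do not contribute to $\LL_E\Phi_J$, so homogeneity gives
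\begin{align}
\label{eq::conv}
(\LL_E\Phi_J)(e^s)=\int\phi_J(s+t)\,\kappa_J^E(\mathrm dt).
\end{align}
The Fourier transform of the right side is $\hat\phi_J(\xi)\,\hat\kappa_J^E(-\xi)$.

\Part{II} The entropy $\eta(p)=(\sum_ip_i)\log(\sum_ip_i)-\sum_ip_i\log p_i$ is regular, and $I(\mu;E)=\eta(\mu)-(\LL_E\eta)(\mu)$. The hypothesis of the first claim thus gives $\LL_E\eta_J=\LL_{E'}\eta_J$ for all $J$. For $j\ge2$, differentiating $\eta_J$ once in each of its variables yields
\[
(-1)^j\,(j-2)!\,\Big(\sum_{i\in J}p_i\Big)^{1-j}\ \neq\ 0 .
\]
Hence, the analytic function $\hat\phi_J$ that belongs to $\eta$ is nonzero on a dense set, and~\eqref{eq::conv} implies $\kappa_J^E=\kappa_J^{E'}$. Using~\eqref{eq::conv} again, we find $\LL_E\Phi=\LL_{E'}\Phi$ for every regular $\Phi$. The first claim follows by choosing $\Phi(p)=|\sum_i\sigma_ip_i|$ and evaluating at $p=(1,\dots,1)$.

\Part{III} If $\LL_S\Phi=0$, then $\LL_S\Phi_J=0$ for all $J$. This gives $\Phi_J=0$ for $|J|=1$. For $|J|\ge2$, confusability implies that $\kappa_J^S$ has positive mass, so $\hat\kappa_J^S$ is nonzero near the origin. By~\eqref{eq::conv}, $\hat\phi_J$ vanishes near the origin, and hence everywhere. Thus, all $\Phi_J$ vanish, and so does $\Phi$.\qed

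\subsection{Isometries}
The total variation that is lost by the sensor is measured by the functional
\[
D_0(\rho)\ \defeq\ \|\rho\|-\|S\rho\|,\qquad\rho\in L^1 .
\]
It is a difference of two terms, and changes in one might conceivably be compensated by the other. The next lemma excludes this.

\begin{lemma}
\label{lem::isometry}
Let $Q$ be a Markov kernel on $\X$ with an $m$-density, and let $Z\subseteq\X$ be such that $P\M(Z)$ is dense in $L^1$. If $D_0(Q\sigma)=D_0(P\sigma)$ on $\M(Z)$, then there is a unique linear isometry $T:L^1\to L^1$ with $Q=TP$ on $\M(Z)$. It preserves total mass.
\end{lemma}

\proof Choose distinct $a_1,a_2,\ldots\in Z$ such that the pairs $(P\delta_{a_i},Q\delta_{a_i})$ are dense among all pairs $(P\delta_a,Q\delta_a)$, $a\in Z$. Let $Z_0=\{a_1,a_2,\dots\}$, and let $\mu$ be a prior on $Z_0$ with weights $\mu_i>0$. Denote by $\nu_E$ the law of its posterior under an experiment $E$. The hypothesis says that $Q\oplus SP$ and $P\oplus SQ$ have equal norms on $\M(Z_0)$, and hence for all $\sigma\ll\mu$. Lemma~\ref{lem::posterior} gives
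\begin{align}
\label{eq::jordan}
\nu_Q+\nu_{SP}=\nu_P+\nu_{SQ}.
\end{align}
For a probability vector $\pi$ on $Z_0$, put $\langle\sigma,\pi\rangle=\sum_i\sigma_i\pi_i/\mu_i$, and consider the Borel set
\[
\mathcal B\ \defeq\ \{\,\pi\mid\exists C\in\mathbb N\ \ \forall\sigma\in\M(Z_0):\ |\langle\sigma,\pi\rangle|\le C\|P\sigma\|\,\}.
\]
If $\pi$ is the posterior after the outcome $y$ of $SP$, then $\langle\sigma,\pi\rangle$ is a fixed multiple of $\int\ell_y\,\mathrm d(P\sigma)$. By (A1), $\nu_{SP}(\mathcal B)=1$.

If $\pi$ is the posterior after the outcome $x$ of $P$, then $\langle\sigma,\pi\rangle$ is a fixed positive multiple of the density $\sum_i\sigma_ip_0(a_i,x)$ of $P\sigma$ at $x$. Suppose that $\nu_P(\mathcal B)>0$. Then there are a set $X$ of positive measure and a constant $C$ such that this density is bounded by $C\|P\sigma\|$ on $X$, for all $\sigma\in\M(Z_0)$. Since $P\M(Z_0)$ is dense, every $\rho\in L^1$ then satisfies $|\rho|\le C\|\rho\|$ almost everywhere on $X$. This fails for the indicator function of a subset of $X$ with measure in $(0,1/C)$, which exists because $m$ has no atoms. Thus, $\nu_P(\mathcal B)=0$.

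Restricting~\eqref{eq::jordan} to the complement of $\mathcal B$ now shows $\nu_Q\ge\nu_P$. Both are probability measures, so they coincide. Consequently,
\[
\|Q\sigma\|=\int|\langle\sigma,\pi\rangle|\,\nu_Q(\mathrm d\pi)=\int|\langle\sigma,\pi\rangle|\,\nu_P(\mathrm d\pi)=\|P\sigma\|
\]
on $\M(Z_0)$ and, by approximation, on $\M(Z)$. The map $P\sigma\mapsto Q\sigma$ is therefore a well-defined, mass-preserving isometry on a dense subspace, and $T$ is its extension.\qed

\section{Converse Separation Principle}
\label{sec::converse}

\subsection{From Entropies to Norms}
For an input sequence $\bu$ of length $k+1$, let $F_\bu$ and $Y_\bu$ be the experiments that map $x_0$ to the laws of $(y_1,\dots,y_k,x_{k+1})$ and $(y_1,\dots,y_{k+1})$, respectively. Define
\[
M_\bu(\sigma)\ \defeq\ \|F_\bu\sigma\|-\|Y_\bu\sigma\| .
\]
Integrating over $y_1$ last gives the recursion
\begin{align}
\label{eq::recursion}
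M_{(u)}=D_0\circ P_u,\qquad M_{(u,\bu)}=(\LL_SM_\bu)\circ P_u .
\end{align}
Accordingly, we introduce the functionals $D_{k+1}\defeq\LL_S(D_k\circ P)$. By induction, they are Lipschitz continuous on $L^1$ with constant $2$, and
\begin{align}
\label{eq::zeros}
M_{(u,0,\dots,0)}=D_k\circ P_u\qquad\text{if $u$ is followed by $k$ zeros.}
\end{align}

\begin{proposition}
\label{prop::norms}
System~\eqref{eq::sys} is neutral up to horizon $N$ if and only if $M_\bu=D_k\circ P$ on $\M(\X)$ for all $k<N$ and all $\bu$ of length $k+1$.
\end{proposition}

\proof Given $x_{k+1}$, the measurement $y_{k+1}$ is independent of the past. The chain rule for mutual information therefore gives
\[
R_{k+1}(\mu,\bu)=I(\mu;F_\bu)-I(\mu;Y_\bu).
\]
Let $\mathbf 0$ be the zero sequence of length $k+1$. The identity $R_{k+1}(\cdot,\bu)=R_{k+1}(\cdot,\mathbf 0)$ says that $F_\bu\oplus Y_{\mathbf 0}$ and $F_{\mathbf 0}\oplus Y_\bu$ have the same mutual information for all finitely supported priors. By Lemmas~\ref{lem::posterior} and~\ref{lem::fourier}, this is equivalent to the equality of their norms on $\M(\X)$, that is, to $M_\bu=M_{\mathbf 0}$.\qed

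\subsection{Symmetry Groups}
The functionals $D_k$ define a decreasing sequence of groups,
\[
G_k\ \defeq\ \{\,g\in\Aut\mid D_j\circ g=D_j\ \text{ on } L^1 \text{ for } j=0,\dots,k\,\}.
\]
Since $\|g\rho\|=\|\rho\|$, the group $G_0$ consists exactly of the maps that satisfy (G3). The following lemma is the central step. It removes one measurement and one transition from the filter.

\begin{lemma}
\label{lem::peel}
Let $k\ge0$. A map $g$ belongs to $G_{k+1}$ if and only if $g\in G_0$ and there is an $\alpha(g)\in G_k$ with $Pg=\alpha(g)P$ on $L^1$. In this case,
\begin{align}
\label{eq::pointwise}
P\delta_{ga}=\alpha(g)P\delta_a
\end{align}
for almost all $a$. The element $\alpha(g)$ is unique, and $\alpha:G_1\to G_0$ is a homomorphism.
\end{lemma}

\proof If $g\in G_0$ and $\alpha(g)\in G_k$ exists, then~\eqref{eq::commute} gives
\[
D_{j+1}\circ g=\LL_S(D_j\circ P\circ g)=\LL_S(D_j\circ\alpha(g)\circ P)=D_{j+1}
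\]
for $j\le k$. Thus, $g\in G_{k+1}$. The reverse implication is proven in two parts.

\Part{I} Let $g\in G_{k+1}$, fix a Borel representative, and put
\[
\Psi_j(\sigma)\ \defeq\ D_j(Pg\sigma)-D_j(P\sigma),\qquad j=0,\dots,k .
\]
By~\eqref{eq::commute}, $\LL_S\Psi_j=D_{j+1}\circ g-D_{j+1}=0$ on $L^1$. By~\eqref{eq::zeros}, $\Psi_j$ is a linear combination of four functionals of the form $\|E\sigma\|$. So is $\LL_S\Psi_j$, because $\LL_S$ replaces the density $e_z(a)$ of $E$ by the product density $\ell_y(a)e_z(a)$. Lemma~\ref{lem::points} provides a set $\X'$ of full measure such that $\LL_S\Psi_j=0$ on $\M(\X')$ for all $j\le k$.

Let $Z_i=O_i\cap\X'$ and $\sigma=\sum_l\sigma_l\delta_{a_l}\in\M(Z_i)$. The function $\Phi(p)=\Psi_j(\sum_lp_l\sigma_l\delta_{a_l})$ is homogeneous and Lipschitz continuous, and $\LL_S\Phi=0$. The points $a_l$ form a confusable set, so Lemma~\ref{lem::fourier} gives $\Phi=0$. Hence,
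\begin{align}
\label{eq::local}
D_j(Pg\sigma)=D_j(P\sigma)\qquad\text{for all } \sigma\in\M(Z_i),\ \ j\le k,\ \ i\ge1 .
\end{align}

\Part{II} Every element of $PL^1(O_i\cap O_{i+1})$ is a Bochner integral of the vectors $P\delta_a$ with $a\in Z_i\cap Z_{i+1}$. By (A3), $P\M(Z_i\cap Z_{i+1})$ is therefore dense. Lemma~\ref{lem::isometry}, applied to~\eqref{eq::local} with $j=0$ and $Q=Pg$, yields isometries $T_i$ with $Pg=T_iP$ on $\M(Z_i)$. As $T_i$ and $T_{i+1}$ agree on a dense subspace, all $T_i$ equal one isometry $T$.

Thus, $P\delta_{ga}=TP\delta_a$ for all $a\in\X'$, and integration gives $Pg=TP$ on $L^1$. The range of $T$ is closed and contains the dense space $PgL^1=PL^1$. By (L), $T$ is induced by an element $\alpha(g)\in\Aut$. Equation~\eqref{eq::local} says that $D_j\circ\alpha(g)=D_j$ on a dense subspace, and continuity gives $\alpha(g)\in G_k$.

Finally, $\alpha(g)$ is unique because $PL^1$ is dense. The identity $Pgg'=\alpha(g)\alpha(g')P$ then shows that $\alpha$ is a homomorphism.\qed

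\subsection{Classification}
\begin{proposition}
\label{prop::horizon}
System~\eqref{eq::sys} is neutral up to horizon $k+1$ if and only if (G1) holds with elements $g_u\in G_k$. These elements are uniquely determined by (G1).
\end{proposition}

\proof Assume neutrality up to horizon $k+1$. Proposition~\ref{prop::norms} and~\eqref{eq::zeros} give
\[
D_j(P_u\sigma)=D_j(P\sigma)\qquad\text{for all }\sigma\in\M(\X),\ \ j\le k .
\]
By (A2), the spaces $P\M(\X)$ and $P_u\M(\X)$ are dense. Lemma~\ref{lem::isometry} and the case $j=0$ yield an isometry $T$ with $P_u=TP$ on $\M(\X)$. Its range is closed and dense, so (L) shows that $T$ is induced by a unique $g_u\in\Aut$. The displayed identity now states that $D_j\circ g_u=D_j$ on a dense subspace. Hence, $g_u\in G_k$.

Conversely, let (G1) hold with $g_u\in G_k$. By integration, $P_u=g_uP$ on all finite signed measures. We have $M_{(u)}=D_0\circ g_u\circ P=D_0\circ P$. If $M_\bu=D_{j-1}\circ P$ and $j\le k$, then~\eqref{eq::recursion} gives $M_{(u,\bu)}=D_j\circ g_u\circ P=D_j\circ P$. Induction and Proposition~\ref{prop::norms} complete the proof.\qed

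\begin{theorem}
\label{thm::main}
Under Assumption~\ref{ass::1}, system~\eqref{eq::sys} is neutral if and only if it is group-affine. In particular, it is group-affine if the expected posterior entropies $H_k(\mu,\bu)$ are finite and independent of $\bu$ for all $k\ge1$ and all finitely supported priors.
\end{theorem}

\proof Let the system be neutral, and put $G=\bigcap_kG_k$. Proposition~\ref{prop::horizon} gives (G1) with $g_u\in G$. Lemma~\ref{lem::peel} gives $\alpha(G)\subseteq G$ and (G2), while (G3) holds because $G\subseteq G_0$.

Conversely, let the system be group-affine with group $G$. Then $G\subseteq G_0$. If $G\subseteq G_k$, then (G2) and Lemma~\ref{lem::peel} imply $G\subseteq G_{k+1}$. Thus, $g_u\in G_k$ for all $k$, and Proposition~\ref{prop::horizon} applies. The last statement follows from Proposition~\ref{prop::entropy}.\qed

\subsection{Dual Control}
Following~\cite{Houska}, but with $G$ in place of the translations, we call a Borel function $\Phi$ of probability densities \emph{intrinsic} if $\Phi(g\pi)=\Phi(\pi)$ for all $g\in G$.

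\begin{theorem}
\label{thm::sep}
Let~\eqref{eq::sys} satisfy Assumption~\ref{ass::1} and be group-affine, and let $\Phi_1,\dots,\Phi_N$ be intrinsic. For every prior, the joint law of $\Phi_1(\pi_1),\dots,\Phi_N(\pi_N)$ is the same under all measurable output-feedback policies.
\end{theorem}

\proof Bounded Borel functions of intrinsic functions are intrinsic. It therefore suffices to consider $\E\prod_k\Phi_k(\pi_k)$ for bounded $\Phi_k$. Define
\[
V_N=\Phi_N,\qquad V_k(\pi)=\Phi_k(\pi)\,(\LL_SV_{k+1})(P\pi),
\]
and extend these functions to $L^1$ by $V_k(\rho)=\|\rho\|V_k(|\rho|/\|\rho\|)$. If $V_{k+1}$ is $G$-invariant, so is $\LL_SV_{k+1}$ by~\eqref{eq::commute}, and so is $V_k$ by (G2). Consequently, under any policy,
\[
\E[\,V_{k+1}(\pi_{k+1})\mid y_1,\dots,y_k\,]=(\LL_SV_{k+1})(g_{u_k}P\pi_k)=(\LL_SV_{k+1})(P\pi_k).
\]
Backward induction gives $\E\prod_k\Phi_k(\pi_k)=(\LL_SV_1)(P\mu)$, which does not involve the policy.\qed

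\noindent
Thus, an integrable intrinsic term in the objective of a dual control problem contributes a constant, whatever the other costs and the constraints are. This is the analogue of the decomposition $J=J_{\mathrm E}+J_{\mathrm I}$ in~\cite[Theorem~2]{Houska}.

Conversely, take any equivalence relation under which equivalent densities have equal entropy, and suppose that the conclusion of Theorem~\ref{thm::sep} holds for the functions that are constant on its classes. If the $H_k$ are finite, Theorem~\ref{thm::main} shows that the system is group-affine. Under Assumption~\ref{ass::1}, no such relation leads to a larger class of systems.

\section{Rigidity}
\label{sec::rigidity}

\subsection{Smooth Systems}
\begin{assumption}
\label{ass::2}
The space $\X$ is a connected smooth $n$-manifold without boundary, and $m$ has a positive density in every chart. The map $a\mapsto\sqrt{p_0(a,\cdot)}$ is a smooth embedding of $\X$ onto a closed subset of $L^2(m)$. The set $\U$ is a connected topological space, and $u\mapsto P_u\delta_a\in L^1$ is continuous for every $a$.
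\end{assumption}

\noindent
This holds for the Gaussian and the box-supported noise in Example~\ref{ex::ass} if $f$ is continuous and $\U$ is connected. The embedding equips $\X$ with the complete Hellinger metric
\[
d(a,b)\ \defeq\ \big\|\sqrt{p_0(a,\cdot)}-\sqrt{p_0(b,\cdot)}\big\|_{L^2}
\]
and with a Riemannian metric, the Fisher metric, for which curves have the same lengths as for $d$. The bijections that preserve $d$ therefore form a closed subgroup $\mathcal I$ of the Riemannian isometry group. By the Myers--Steenrod theorem~\cite{Kobayashi,Myers}, $\mathcal I$ is a Lie group of dimension at most $n(n+1)/2$ in the topology of pointwise convergence, and it acts smoothly and properly.

\begin{lemma}
\label{lem::lie}
Under Assumptions~\ref{ass::1} and~\ref{ass::2}, the groups $G_k$, $k\ge1$, are closed subgroups of $\mathcal I$, equation~\eqref{eq::pointwise} holds for all $a$, and $\alpha:G_2\to G_1$ is continuous. If (G1) holds with $g_u\in G_1$, then $u\mapsto g_u$ is continuous.
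\end{lemma}

\proof Let $g\in G_1$. Borel bijections preserve the Hellinger distance between measures. By~\eqref{eq::pointwise}, $g$ thus preserves $d$ on a set of full measure. This set and its image are dense, so $g$ has a unique representative in $\mathcal I$ by completeness. For this representative, \eqref{eq::pointwise} holds everywhere by continuity. The action of $\mathcal I$ on $L^1$ is strongly continuous, and the $D_j$ are continuous. Hence, $G_k$ is closed.

Next, consider a net $g_i\in\mathcal I$ and $g\in\mathcal I$ such that $g_i\rho\to g\rho$ for all $\rho$ in a dense subspace, and hence for all $\rho\in L^1$. Let $\rho$ be a probability density on the $\varepsilon$-ball around $a$. Eventually, $g_i\rho$ and $g\rho$ are not mutually singular, which forces $d(g_ia,ga)\le2\varepsilon$. Thus, $g_i\to g$ in $\mathcal I$. Applying this observation to $\alpha(g)P\rho=Pg\rho$ and to $g_uP\delta_a=P_u\delta_a$ proves both continuity claims.\qed

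\subsection{Homogeneity}
We call~\eqref{eq::sys} \emph{accessible} if no function of the state is beyond the influence of the input. This means that for every nonconstant bounded continuous $\varphi:\X\to\R$, there are an initial state and a time $k$ for which $\E\,\varphi(x_k)$ depends on the open-loop inputs.

\begin{theorem}
\label{thm::lie}
Let Assumptions~\ref{ass::1} and~\ref{ass::2} hold, and let~\eqref{eq::sys} be neutral up to horizon $n(n+1)/2+2$. Then the following statements hold.
\begin{enumerate}
\item The system is group-affine for a closed connected Lie subgroup $G\subseteq\mathcal I$ and a continuous $\alpha$. In particular, it is neutral.
\item If the system is accessible, then $G$ is transitive, and $\X$ is diffeomorphic to $G/K$ for a compact subgroup $K$.
\end{enumerate}
\end{theorem}

\proof The identity components $G_1^\circ\supseteq G_2^\circ\supseteq\cdots$ have dimension at most $n(n+1)/2$. Hence, $G\defeq G_k^\circ=G_{k+1}^\circ$ for some $1\le k\le n(n+1)/2+1$. The continuous homomorphism $\alpha$ maps $G_{k+1}^\circ$ into $G_k^\circ$, so $\alpha(G)\subseteq G$. Proposition~\ref{prop::horizon} gives $g_u\in G_k$. Since $g_0$ is the identity and $\U$ is connected, Lemma~\ref{lem::lie} implies $g_u\in G$. This proves the first statement.

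By (G1) and (G2), the law of $x_j$, started at $a$, is $gP^j\delta_a$ with
\[
g=g_{u_{j-1}}\,\alpha(g_{u_{j-2}})\cdots\alpha^{j-1}(g_{u_0})\ \in\ G .
\]
Thus, $\E\,\varphi(x_j)$ does not depend on the inputs if $\varphi$ is $G$-invariant. The $d$-distance to an orbit is a bounded, continuous, invariant function. If the system is accessible, this function vanishes, so the orbit is dense. As the action is proper, orbits are closed and stabilizers are compact.\qed

\noindent
In this situation, $G$ preserves the Riemannian volume. The entropy relative to that volume is therefore intrinsic, and Theorem~\ref{thm::sep} gives the converse of Proposition~\ref{prop::entropy} for neutral systems whenever these entropies are finite. Theorem~\ref{thm::lie} also shows that a dual effect can be unavoidable for topological reasons.

\begin{corollary}
Let Assumptions~\ref{ass::1} and~\ref{ass::2} hold with $n=2$.
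\begin{enumerate}
\item If the system is accessible and neutral up to horizon $5$, then $\X$ is diffeomorphic to the plane, the cylinder, the torus, the sphere, or the projective plane.
\item If $\X$ is compact with negative Euler characteristic and $P_u\neq P$ for some $u$, then the system is not neutral up to horizon $2$.
\end{enumerate}
\end{corollary}

\proof The five listed surfaces are the only ones with a homogeneous Riemannian metric~\cite{Wolf}. A compact surface of negative Euler characteristic has a finite isometry group. Neutrality up to horizon $2$ would make $u\mapsto g_u$ a continuous map into this group, so that $g_u$ would be the identity for all $u$.\qed

\subsection{Linearization}
We call~\eqref{eq::sys} \emph{observable} if distinct initial states lead to distinct laws of $(y_1,y_2,\dots)$ under the reference input.

\begin{theorem}
\label{thm::linear}
Let Assumptions~\ref{ass::1} and~\ref{ass::2} hold, and let~\eqref{eq::sys} be accessible and observable. Suppose that $y_k=h(x_k)+v_k$, where $h:\X\to\R$ is continuous and the independent errors $v_k$ have a common bounded density. Then the system is neutral if and only if a diffeomorphism $\X\to\R^n$ transforms it into
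\[
x_{k+1}=Ax_k+\beta(u_k)+w_k,\qquad y_k=Cx_k+c_0+v_k,
\]
with matrices $A$ and $C$, a constant $c_0$, a continuous map $\beta:\U\to\R^n$, and independent, identically distributed disturbances $w_k$.
\end{theorem}

\proof Systems of this form are group-affine and hence neutral. For the reverse implication, let $G$ be the connected transitive group from Theorem~\ref{thm::lie}. We show first that $G$ shifts the output and then that $G$ is a vector space.

\Part{I} Let $q$ be the density of $v$, and put $\psi(s)=\int|q(v)-q(v-s)|\,\mathrm dv$. This function is continuous and vanishes only at $s=0$. By (G3), Lemma~\ref{lem::points}, and continuity,
\[
\psi\big(h(ga)-h(gb)\big)=\psi\big(h(a)-h(b)\big)\qquad\text{for all } a,b\in\X,\ g\in G .
\]
Thus, $\psi$ is constant on $J(a,b)=\{h(ga)-h(gb)\mid g\in G\}$, which is an interval since $G$ is connected.

Suppose that some $J(a,b)$ is not a single point. Then it does not contain $0$. After exchanging $a$ and $b$ and moving both by an element of $G$, if necessary, there is a $g\in G$ with
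\[
0<s\defeq h(a)-h(b)<s'\defeq h(ga)-h(gb).
\]
Since $\X$ is connected, there are, for every $r\ge1$, points $b=z_0,z_1,\dots,z_r=a$ with $h(z_i)-h(z_{i-1})=s/r$. For at least one $i$, we have $h(gz_i)-h(gz_{i-1})\ge s'/r$. Hence, $\psi$ is constant on $[s/r,s'/r]\subseteq J(z_i,z_{i-1})$. For large $r$, consecutive intervals of this form overlap. So $\psi$ is a positive constant on some interval $(0,\varepsilon)$, which contradicts its continuity at $0$. It follows that
\[
h(ga)=h(a)+c(g)\qquad\text{for all } a\in\X,\ g\in G,
\]
where $c:G\to\R$ is a continuous homomorphism.

\Part{II} Let $(x_k)$ be the state process started at $a$ under the reference input. By~\eqref{eq::pointwise}, the process started at $ga$ has the law of $(\alpha^k(g)x_k)$. Its output sequence is therefore shifted, in law, by
\[
\chi(g)\ \defeq\ \big(c(\alpha(g)),\,c(\alpha^2(g)),\,\dots\big).
\]
The map $\chi$ is a homomorphism into the additive group of real sequences. If $\chi(g)=0$, observability gives $ga=a$ for all $a$. Thus, $\chi$ is injective, and $G$ is abelian and torsion-free. Being a connected Lie group, it is isomorphic to a vector space.

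If $ga=a$ for a single point $a$, then $\chi(g)=0$, because no probability law on $\R$ is invariant under a nonzero shift. Hence, $G$ acts freely and transitively, and an orbit map is a diffeomorphism between $G\cong\R^n$ and $\X$. In these coordinates, $G$ acts by translations, the continuous homomorphisms $\alpha$ and $c$ are matrices $A$ and $C$, and $g_u$ is the translation by a vector $\beta(u)$. Let $w$ have the law $P\delta_0$. Then~\eqref{eq::pointwise} and (G1) state that $P_u\delta_a$ is the law of $Aa+\beta(u)+w$.\qed

\noindent
The next result allows any sensor that is compatible with Assumption~\ref{ass::1} and needs no change of coordinates. Its symmetry condition holds whenever the support of the disturbance is a polytope.

\begin{theorem}
\label{thm::additive}
Let Assumptions~\ref{ass::1} and~\ref{ass::2} hold for the system $x_{k+1}=f(x_k,u_k)+w_k$ on $\R^n$, where $f_0=f(\cdot,0)$ is a diffeomorphism. Suppose that only finitely many affine bijections preserve the law of $w_k$. If the system is accessible and neutral, then $f(x,u)=Ax+\beta(u)$ for a matrix $A$ and a map $\beta$.
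\end{theorem}

\proof Let $\omega$ be the law of $w_k$, let $t_z$ be the translation by $z$, and let $G$ be the group from Theorem~\ref{thm::lie}. In the coordinate $z=f_0(a)$, the Fisher metric is translation invariant and hence Euclidean. For $g\in G$, the map $f_0gf_0^{-1}$ is therefore affine, say $z\mapsto Lz+b$, and~\eqref{eq::pointwise} reads
\[
\alpha(g)\,t_z\,\omega=t_{Lz+b}\,\omega\qquad\text{for all } z\in\R^n .
\]
It follows that $\alpha(g)t_z$ and $t_{Lz}\alpha(g)$ agree on all translates of $\omega$. These span a dense subspace of $L^1$, so the two maps coincide. Hence, $\alpha(g)$ is affine with linear part $L$, and $t_{-b}\alpha(g)$ preserves $\omega$. The latter map lies in a finite set and depends continuously on $g$. As $G$ is connected, it is the identity. Thus, $\alpha(g)=t_b=f_0gf_0^{-1}$.

Since $G$ is transitive, $f_0Gf_0^{-1}$ is the group $\mathcal T$ of all translations. In particular, $G$ acts freely. It also contains the transitive group $\alpha(G)=\mathcal T$, so $G=\mathcal T$. Consequently, $f_0(x+z)-f_0(x)$ does not depend on $x$, and $f_0$ is affine. Finally, each $g_u$ is a translation, and (G1) gives $f(\cdot,u)=g_u\circ f_0$.\qed

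\subsection{Examples and Limitations}
\begin{example}
Neutral systems need not be linear in any coordinates. On $\mathbb C\times\R$, consider
\[
z^+=e^{iu_3}(z+e^{is})+u_1+iu_2+w,\qquad s^+=s+u_3+w',\qquad y=(z,s)+v,
\]
with $u\in\R^3$ and standard Gaussian noises. This system is accessible and observable and satisfies both assumptions. It is group-affine for the screw motions $(z,s)\mapsto(e^{i\vartheta}z+b,\,s+\vartheta)$, with $\alpha$ the identity. The uniquely determined maps $g_u$ do not commute, whereas they do for every linear system. Thus, the scalar output in Theorem~\ref{thm::linear} and the symmetry condition in Theorem~\ref{thm::additive} cannot be omitted.
\end{example}

\begin{example}
The horizon in Theorem~\ref{thm::lie} must grow with $n$. Let $A$ permute the unit vectors cyclically, $Ae_i=e_{i+1}$, and consider $x^+=Ax+e_1u+w$ and $y=(e_n^\intercal x)^3+v$ with Gaussian noises and $n\ge2$. Here, $\alpha^j(g_u)$ is the translation by $ue_{j+1}$, which belongs to $G_0$ for $j\le n-2$, but not for $j=n-1$ and $u\ne0$. By Lemma~\ref{lem::peel} and Proposition~\ref{prop::horizon}, the dual effect first appears at horizon $n$.
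\end{example}

\begin{example}
\label{ex::jump}
Theorem~\ref{thm::main} fails without (A3). Let $\vartheta\in\{1,2\}$ be a Markov chain with an invertible transition matrix that has positive entries. Let $z^+=\vartheta z+u+w$ with Gaussian $w$, and let $y=\vartheta$. Conditions (A1) and (A2) hold. Given the outputs, the inputs only shift $z_k$ by a known amount, so the system is neutral. However, $g_u$ is the translation of $z$ by $u$. For $u\neq0$, applying it to the states $(1,0)$ and $(2,0)$ changes the Hellinger distance between their transition laws. Hence, no $\alpha(g_u)$ satisfies (G2).
\end{example}

\section{Conclusions}
\label{sec::conclusions}
Under Assumption~\ref{ass::1}, a system has no dual effect on its posterior entropy, for all priors, only if it is affine over a group. The intrinsic separation principle then holds modulo this group for all feedback laws. For accessible systems that also satisfy Assumption~\ref{ass::2}, the state space must be homogeneous, and Theorems~\ref{thm::linear} and~\ref{thm::additive} describe two broad situations in which linear dynamics are the only possibility.

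Several cases remain open. The proof needs transition densities and their completeness, so it covers neither degenerate process noise nor uniform process noise on a box. It also needs probabilities: in the worst-case setting of~\cite{Houska}, learning is an intersection of sets, and intersections cannot be cancelled as in Lemma~\ref{lem::fourier}. Finally, Example~\ref{ex::jump} suggests that systems with partly exact measurements call for a version of Theorem~\ref{thm::main} in which the homomorphism depends on the observed part of the state.

\end{document}
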